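# Sensitivity-Based Distributed Optimal Control Excludes Attracting Saddle Points Exactly under Reciprocal Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sensitivity-based distributed model predictive control solves a nonconvex optimal control problem by exchanging state and adjoint trajectories between neighbors. The iteration is not a descent method, and its fixed points are characterized by first-order conditions alone. This paper asks whether it can be attracted by a fixed point that is not a minimizer. We consider protocols given by constant link delays and one damping factor each for the states and the adjoint states. A protocol is called reciprocal if the two factors agree and every cycle of the graph has the same total delay in both directions. The standard parallel algorithm is reciprocal. Under a reciprocal protocol, every extremal at which the local problems are coercive and towards which the iteration contracts is a strict local minimizer. This holds for nonlinear neighbor-affine dynamics, convex input constraints, any horizon and any coupling strength. For polytopic constraints, a strictly complementary saddle with coercive local problems has at least as many unstable modes as its Morse index. Conversely, for every non-reciprocal protocol on a graph with at least one edge, we construct a problem with linear couplings and positive definite quadratic costs that has an attracting saddle. In particular, this applies to every Gauss–Seidel order on a graph with an odd cycle.

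**Abbreviations:** DMPC, distributed model predictive control; OCP, optimal control problem

## 1 Introduction

Cooperative distributed model predictive control (DMPC) lets a network of agents solve a central optimal control problem (OCP) by local computations and neighbor-to-neighbor communication. In the sensitivity-based approach, each agent freezes the trajectories of its neighbors and adds to its cost a linear term that prices its influence on them [1]. Pierer von Esch, Völz and Graichen [2] developed this approach for nonlinear continuous-time systems. They proved linear convergence to the central solution on sufficiently short horizons, derived closed-loop stability from it, and proposed damping the iterates to permit longer horizons. Subsequent work treats nonconvex programs under a diagonal dominance condition [3], removes this condition by a transformed update [4], and allows asynchronous execution on short horizons [5]. An overview is given in [6].

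All these results start from a minimizer and give conditions under which it attracts the iterates. In an application the situation is reversed. The horizon is chosen for control performance, convergence is observed, and the limit is applied to the plant. This limit satisfies the first-order conditions, but so does a saddle point. The iterates violate the coupled dynamics and need not decrease the cost. Moreover, a saddle can look like a strict minimizer to every single agent, because the negative curvature may lie in joint variations only. This raises the question of whether convergence says anything about optimality.

Avoidance of saddle points is known for gradient and block coordinate methods with small steps [7,8], for gradient descent with generic step sizes [9], and for primal-dual and splitting methods with linear constraints [10,11]. These results do not cover the present iteration, in which nonlinear equality constraints couple the agents, inputs are constrained, and full steps are taken. They might also suggest that sequential updates are at least as safe as parallel ones. Here, the opposite is true.

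This contribution answers the question for all protocols with constant link delays and network-wide damping factors for the states and adjoint states. The local OCPs are assumed to be coercive, and no second-order condition is imposed on the central OCP.

* Under a reciprocal protocol, a local contraction estimate of the type proved in [2, Lemma 1] implies that the limit is a local minimizer with quadratic growth (Theorem 1). Strict complementarity is not needed.
* For polytopic constraints and reciprocal protocols, the Morse index of a strictly complementary saddle is a lower bound on its number of unstable modes. For the parallel algorithm with a regular local solver and all but countably many positive damping factors, only a meager set of initial guesses converges to such saddles (Theorem 2).
* Every non-reciprocal protocol on a graph with an edge is attracted by a saddle of some OCP on that graph. The convergence factor can be any number in $(0,1)$ above the damping factors (Theorem 3).

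To the best of our knowledge, these are the first results that deduce second-order optimality from the behavior of a sensitivity-based iteration. They concern local optimality, and they do not assert that the iteration converges.

Several classical ideas are used. Deducing definiteness from convergence goes back to the Ostrowski–Reich theorem, and for sequential updates our cycle condition is Young's consistent ordering; see [12] for both. Its general form is Kolmogorov's criterion for detailed balance [13]. An unstable real eigenvalue is located through a family of symmetric matrices in [10], which is the closest precedent for our positive results, and deformation arguments for minimizers are developed in [14]. The passage from local to global avoidance follows [7,9]. The counterexamples are analogous to gyroscopic stabilization in mechanics [15].

The paper is structured as follows. Section 2 states the problem, and Section 3 introduces the algorithm and the protocols. Section 4 contains the analysis. Section 5 gives an explicit example with three agents, and Section 6 concludes. The lemmas are proved in the appendices.

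Throughout, $|\cdot|$ is the Euclidean norm, $\|\cdot\|_2$ and $\|\cdot\|_\infty$ are the norms of $L_2$ and $L_\infty$ on $[0,T]$, and $\langle\cdot,\cdot\rangle$ is the $L_2$ inner product. The normal cone of a convex set $\mathbb U$ is $N_{\mathbb U}$, and $[v_j]_j$ denotes stacking. Pointwise relations hold for almost all $\tau\in[0,T]$. A set is meager if it is a countable union of nowhere dense sets.

## 2 Problem statement

### 2.1 Central optimal control problem

The agents $i\in\mathcal V$ are the vertices of a finite undirected graph $\mathcal G$. The neighbors of $i$ form the set $\mathcal N_i$, and $\bar{\mathcal N}_i=\mathcal N_i\cup\{i\}$. As in [2], dynamics and costs are neighbor-affine,

$$
f_i=f_{ii}(x_i,u_i)+\sum_{j\in\mathcal N_i}f_{ij}(x_i,x_j),\qquad
l_i=l_{ii}(x_i,u_i)+\sum_{j\in\mathcal N_i}l_{ij}(x_i,x_j).
$$

Some coupling functions may vanish. In each DMPC step, the agents have to solve

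$$
\begin{aligned}
\min_u\quad&J(u)=\sum_{i\in\mathcal V}\Big(V_i(x_i(T))+\int_0^Tl_i\,d\tau\Big)\\
\text{s.t.}\quad&\dot x_i=f_i,\quad x_i(0)=x_{i,0},\quad u_i(\tau)\in\mathbb U_i .
\end{aligned}\tag{1}
$$

All functions are twice continuously differentiable, the sets $\mathbb U_i$ are nonempty, compact and convex, and $T>0$ is arbitrary.

Let $H_i=l_i+\lambda_i^{\mathsf T}f_i$ and $H=\sum_iH_i$. An *extremal* consists of an admissible input $u^*$, its state $x^*$, and an adjoint state $\lambda^*$ such that

$$
-\dot\lambda_i^*=\partial_{x_i}H,\qquad \lambda_i^*(T)=\partial_{x_i}V_i,\qquad
-\sigma_i\in N_{\mathbb U_i}(u_i^*),\quad\text{where }\sigma_i:=\partial_{u_i}H .\tag{2}
$$

We write $z_i=(x_i,\lambda_i)$. The space of continuous trajectories $z=[z_i]_i$ with the supremum norm is denoted by $Z$.

### 2.2 Second variation and regularity

Along an extremal, define the local matrices

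$$
A_i=\partial_{x_i}f_i,\quad B_i=\partial_{u_i}f_i,\quad Q_i=\partial^2_{x_ix_i}H_i,\quad S_i=\partial^2_{x_iu_i}H_i,\quad R_i=\partial^2_{u_iu_i}H_i,\quad P_i=\partial^2_{x_ix_i}V_i
$$

and, for $j\in\mathcal N_i$, the coupling matrices

$$
C_{ij}=\partial_{x_j}f_i,\quad W_{ij}=\partial^2_{x_ix_j}H,\quad C_{ii}=0,\quad W_{ii}=\sum_{j\in\mathcal N_i}\partial^2_{x_ix_i}H_j .
$$

Note that $W_{ij}^{\mathsf T}=W_{ji}$. Unless indicated otherwise, sums over $j$ run over $\bar{\mathcal N}_i$. Set

$$
\Omega_i(v_i,\xi_i)=\xi_i(T)^{\mathsf T}P_i\xi_i(T)+\int_0^T\xi_i^{\mathsf T}Q_i\xi_i+2\xi_i^{\mathsf T}S_iv_i+v_i^{\mathsf T}R_iv_i\,d\tau .
$$

The second variation of (1) is

$$
\Omega(v)=\sum_i\Big(\Omega_i(v_i,\xi_i)+\sum_j\langle\xi_i,W_{ij}\xi_j\rangle\Big),
$$

where $\dot\xi_i=A_i\xi_i+B_iv_i+\sum_jC_{ij}\xi_j$ and $\xi(0)=0$. The usual Taylor expansion of the Lagrangian gives

$$
J(u^*+v)-J(u^*)=\langle\sigma,v\rangle+\tfrac12\Omega(v)+o(\|v\|_2^2)\qquad\text{as }\|v\|_\infty\to0 .\tag{3}
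$$

**Assumption 1.** There is $c_0>0$ such that, for all $i\in\mathcal V$ and $v_i\in L_2$,

$$
\Omega_i(v_i,\xi_i)\ge c_0\|v_i\|_2^2\qquad\text{if }\ \dot\xi_i=A_i\xi_i+B_iv_i,\ \ \xi_i(0)=0 .\tag{4}
$$

An extremal with this property is called *regular*. Condition (4) is the coercivity condition also used in [5]. It implies $R_i\succeq c_0I$. It concerns each agent with frozen neighbors and does not restrict the sign of $\Omega$.

Saddles are defined for polytopes $\mathbb U_i$. Let $K_i(\tau)$ be the subspace parallel to the smallest face that contains $u_i^*(\tau)$, and let $\mathcal K=\{v\in L_2: v_i(\tau)\in K_i(\tau)\}$. The extremal is *strictly complementary* if $-\sigma_i(\tau)$ lies in the relative interior of $N_{\mathbb U_i}(u_i^*(\tau))$ for all $i$ and almost all $\tau$. Its *Morse index* $\iota$ is the maximal dimension of a subspace of $\mathcal K$ on which $\Omega$ is negative definite. A *strict saddle* is a regular, strictly complementary extremal with $\iota\ge1$.

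A strict saddle is not a local minimizer. Indeed, the bounded directions in $\mathcal K$ that are supported where the inactive constraints have slack bounded away from zero are feasible, dense in $\mathcal K$, and orthogonal to $\sigma$, so that (3) applies.

## 3 Distributed solution via sensitivities

### 3.1 Extended local optimal control problem

Given data $\hat z=[(\hat x_j,\hat\lambda_j)]_{j\in\bar{\mathcal N}_i}$, agent $i$ solves the local OCP of [2],

$$
\begin{aligned}
\min_{u_i}\quad&V_i(x_i(T))+\int_0^Tl_i(x_i,u_i,\hat x_{\mathcal N_i})+\sum_{j\in\mathcal N_i}g_{ji}^{\mathsf T}(x_i-\hat x_i)\,d\tau\\
\text{s.t.}\quad&\dot x_i=f_i(x_i,u_i,\hat x_{\mathcal N_i}),\quad x_i(0)=x_{i,0},\quad u_i(\tau)\in\mathbb U_i ,
\end{aligned}\tag{5}
$$

with the sensitivities $g_{ji}=\partial_{x_i}l_{ji}(\hat x_j,\hat x_i)+\partial_{x_i}f_{ji}(\hat x_j,\hat x_i)^{\mathsf T}\hat\lambda_j$. Its optimality system consists of the constraints of (5) and

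$$
-\dot\lambda_i=\partial_{x_i}H_i+\sum_{j\in\mathcal N_i}g_{ji},\qquad\lambda_i(T)=\partial_{x_i}V_i,\qquad-\partial_{u_i}H_i\in N_{\mathbb U_i}(u_i),
$$

where $H_i$ is evaluated with the frozen neighbor states. For $\hat z=z$, these systems together coincide with (2).

We use the following stability result of Dontchev and Hager [16, Theorem 5]. It is applied to (5) in [5, Lemma 1].

**Proposition 1.** *Let $(z_i,u_i)$ solve the optimality system of (5) for given data, and let (4) hold along this solution. For all data in a supremum-norm neighborhood, the system has exactly one solution in an $L_\infty$-neighborhood of $(z_i,u_i)$. This solution is Lipschitz continuous in the data with respect to $\|\cdot\|_\infty$.*

Near a regular extremal, the local solver is understood to return this solution. We denote its state and adjoint part by $\Phi_i(\hat z)$.

### 3.2 Communication protocols

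A *protocol* consists of damping factors $\epsilon_x,\epsilon_\lambda\in[0,1)$ and delays $d_{ij}\in\mathbb N_0$ for $j\in\mathcal N_i$. We set $d_{ii}=1$. With $E=\operatorname{diag}(\epsilon_xI,\epsilon_\lambda I)$, the iteration reads

$$
z_i^q=Ez_i^{q-1}+(I-E)\,\Phi_i\big([z_j^{q-d_{ij}}]_{j\in\bar{\mathcal N}_i}\big).\tag{6}
$$

The directed links with zero delay must form an acyclic graph, so that (6) can be evaluated agent by agent. In particular, $d_{ij}+d_{ji}\ge1$.

The *parallel* algorithm of [2] has $d_{ij}=1$ and $\epsilon_x=\epsilon_\lambda$. A *Gauss–Seidel* sweep has $d_{ij}=0$ if $j$ precedes $i$, and $d_{ij}=1$ otherwise. Larger delays model constant latencies.

With $\bar d=\max d_{ij}$, the state of (6) is the buffer $\mathbf z^q=(z^q,\dots,z^{q-\bar d+1})\in Z^{\bar d}$. We write $\mathbf z^q=\Psi(\mathbf z^{q-1})$. A regular extremal gives the fixed point $\mathbf z^*=(z^*,\dots,z^*)$.

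**Definition 1.** A regular extremal is *attracting* with factor $p\in(0,1)$ if, in some norm equivalent to the supremum norm,

$$
\|\Psi(\mathbf z)-\mathbf z^*\|\le p\,\|\mathbf z-\mathbf z^*\|\qquad\text{for all }\mathbf z\text{ near }\mathbf z^* .\tag{7}
$$

This is the estimate of [2, Lemma 1], with a free choice of the norm. If $\Psi$ is differentiable at $\mathbf z^*$, the extremal is attracting exactly if the derivative has spectral radius below one.

**Definition 2.** A protocol is *reciprocal* if $\epsilon_x=\epsilon_\lambda$ and every cycle $i_0,i_1,\dots,i_\ell=i_0$ of $\mathcal G$ satisfies

$$
\sum_{k=1}^\ell d_{i_ki_{k-1}}=\sum_{k=1}^\ell d_{i_{k-1}i_k}.\tag{8}
$$

By summation along paths, (8) holds exactly if there are integers $h_i$ with $d_{ij}-d_{ji}=h_i-h_j$ on all edges.

## 4 Optimality analysis of the attracting solutions

The main idea is that a mode of the iteration which grows by the factor $1/s$ is a stationary point of a second variation with weakened couplings. Reciprocity is the condition under which this variational interpretation exists.

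### 4.1 Preliminaries

Fix a regular extremal. For data $a_i,b_i,c_i\in L_2$ and a vector $e_i$, consider the following system for $y_i=(\xi_i,\mu_i)$ and $v_i$:

$$
\dot\xi_i=A_i\xi_i+B_iv_i+a_i,\qquad\xi_i(0)=0,\tag{9a}
$$

$$
-\dot\mu_i=A_i^{\mathsf T}\mu_i+Q_i\xi_i+S_iv_i+b_i,\qquad\mu_i(T)=P_i\xi_i(T)+e_i,\tag{9b}
$$

$$
-(\sigma_i+R_iv_i+S_i^{\mathsf T}\xi_i+B_i^{\mathsf T}\mu_i+c_i)\in N_{\mathbb U_i}(u_i^*+v_i).\tag{9c}
$$

The input constraint is not linearized. A deviation $\hat y=[(\hat\xi_j,\hat\mu_j)]_j$ of the received trajectories generates the data

$$
a_i=\sum_jC_{ij}\hat\xi_j,\qquad b_i=\sum_j\big(W_{ij}\hat\xi_j+C_{ji}^{\mathsf T}\hat\mu_j\big),\qquad c_i=0,\qquad e_i=0 .\tag{10}
$$

**Lemma 1.** *System (9) has a unique solution, which is zero for zero data. For some constant $L$, differences of solutions satisfy*

$$
\|\Delta y_i\|_\infty+\|\Delta v_i\|_2\le L\big(\|\Delta a_i\|_2+\|\Delta b_i\|_2+\|\Delta c_i\|_2+|\Delta e_i|\big).\tag{11}
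$$

*If $\Lambda_i(\hat y)$ denotes the solution $y_i$ for the data (10), then $\Phi_i(z^*+\hat y)=z_i^*+\Lambda_i(\hat y)+o(\|\hat y\|_\infty)$.*

*Proof.* See Appendix A.

Now let the protocol be reciprocal with damping factor $\epsilon$. For $s\in(0,1]$, define

$$
\kappa(s)=\frac{1-\epsilon}{1-\epsilon s},\qquad\theta_{ij}=\kappa(s)s^{d_{ij}},\qquad\omega_i=s^{-h_i}.
$$

Reciprocity gives the detailed balance relation

$$
\omega_i\theta_{ij}=\omega_j\theta_{ji}.\tag{12}
$$

For $v\in L_2$, let $y=(\xi,\mu)$ solve (9a) and (9b) for all agents simultaneously, with the data (10) generated by $\hat y_j=\theta_{ij}y_j$. This is an initial value problem for $\xi$ followed by a terminal value problem for $\mu$. We call $y$ the *$s$-response* to $v$, and we set

$$
(M^sv)_i=\omega_i\big(R_iv_i+S_i^{\mathsf T}\xi_i+B_i^{\mathsf T}\mu_i\big).\tag{13}
$$

**Lemma 2.** *The operator $M^s$ is self-adjoint on $L_2$, depends continuously on $s\in(0,1]$ in the operator norm, and differs from $\operatorname{diag}(\omega_iR_i)$ by a compact operator. It is coercive for all sufficiently small $s$, and $\langle v,M^1v\rangle=\Omega(v)$.*

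*Proof.* See Appendix B.

### 4.2 Optimality under reciprocal protocols

**Theorem 1.** *Let the protocol be reciprocal, and let $(z^*,u^*)$ be a regular, attracting extremal. Then there are $c_1,r>0$ such that*

$$
J(u)\ge J(u^*)+c_1\|u-u^*\|_2^2\qquad\text{for all admissible }u\text{ with }\|u-u^*\|_\infty\le r .
$$

*Proof.* The set $\mathcal D=\{v\in L_2:u^*+v\text{ is admissible}\}$ is closed and convex, and we may assume $\mathcal D\neq\{0\}$. By (2), $\langle\sigma_i,v_i\rangle\ge0$ on $\mathcal D$ for each $i$. Define

$$
\mathcal J_s(v)=\sum_i\omega_i\langle\sigma_i,v_i\rangle+\tfrac12\langle v,M^sv\rangle,\qquad
\varrho(s)=\liminf_{v\in\mathcal D\setminus\{0\},\ \|v\|_2\to0}\frac{\mathcal J_s(v)}{\|v\|_2^2}\in(-\infty,\infty].
$$

If $\varrho(1)>0$, the claim follows from (3). Suppose that $\varrho(1)\le0$.

*Step 1: A critical parameter.* For $s,s'\in(0,1]$, let $k=\max_i\omega_i(s')/\omega_i(s)$. Since the linear terms are nonnegative,

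$$
\varrho(s')\le k\varrho(s)+\tfrac12\|M^{s'}-kM^s\|.
$$

Hence $\varrho$ is finite everywhere. The same inequality, together with its version with $s$ and $s'$ exchanged, shows that $\varrho$ is continuous. By Lemma 2, $\varrho(s)>0$ for small $s$. We can therefore fix $s\in(0,1]$ with $\varrho(s)=0$.

*Step 2: Approximate stationary points.* There are $\bar v^n\in\mathcal D$ with $t_n=\|\bar v^n\|_2\to0$, $t_n>0$, and positive numbers $\delta_n\to0$ such that

$$
\mathcal J_s(\bar v^n)\le\delta_nt_n^2,\qquad\mathcal J_s\ge-\delta_nt_n^2\quad\text{on }\mathcal D_n=\{v\in\mathcal D:\|v\|_2\le2t_n\}.
$$

Ekeland's variational principle [17] yields $v^n\in\mathcal D_n$ with $\|v^n-\bar v^n\|_2\le t_n/2$ that minimizes $\mathcal J_s+4\delta_nt_n\|\cdot-v^n\|_2$ on $\mathcal D_n$. The norm constraint is inactive at $v^n$. Thus $-\nabla\mathcal J_s(v^n)$ lies within $L_2$-distance $4\delta_nt_n$ of $N_{\mathcal D}(v^n)$.

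Let $y^n$ be the $s$-response to $v^n$, and divide the $i$-th component of this inclusion by $\omega_i$. By (13), $(y_i^n,v_i^n)$ solves (9) with $a_i,b_i$ generated by $[\theta_{ij}y_j^n]_j$, with $e_i=0$, and with $\|c_i\|_2=o(t_n)$. Estimate (11) gives

$$
y_i^n=\Lambda_i\big([\theta_{ij}y_j^n]_j\big)+o(t_n).\tag{14}
$$

Comparison with the zero solution gives $t_n/2\le\|v^n\|_2\le L'\|y^n\|_\infty+o(t_n)$ for some constant $L'$. Also $\|y^n\|_\infty=O(t_n)$ by linearity. Hence $\|y^n\|_\infty$ is of exact order $t_n$.

*Step 3: Buffers that do not contract.* Start (6) from

$$
z^{1-k}=z^*+\kappa s^ky^n,\qquad k=1,\dots,\bar d,
$$

and denote this buffer by $\mathbf z^*+\mathbf y^n$. We claim that $z_i^1=z_i^*+\kappa y_i^n+o(t_n)$ and use induction along the acyclic graph of zero delays.

Agent $i$ receives $z_j^{1-d_{ij}}=z_j^*+\theta_{ij}y_j^n+o(t_n)$. This holds by construction if $d_{ij}\ge1$ and by the induction hypothesis if $d_{ij}=0$. By Lemma 1 and (14), its local solution is $z_i^*+y_i^n+o(t_n)$. The identity $\epsilon\kappa s+1-\epsilon=\kappa$ proves the claim. Consequently,

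$$
\Psi(\mathbf z^*+\mathbf y^n)-\mathbf z^*=s^{-1}\mathbf y^n+o(\|\mathbf y^n\|),\qquad0\ne\mathbf y^n\to0 .
$$

Since $s^{-1}\ge1$, this contradicts (7) in every equivalent norm. ∎

Theorem 1 is a converse to the convergence theory in [2,3,5]. For the parallel algorithm, no amount of damping makes a regular extremal attracting once it has ceased to be locally optimal, for instance because the horizon has been increased.

### 4.3 Avoidance of strict saddles

In this section, the sets $\mathbb U_i$ are polytopes. Theorem 1 excludes contraction towards a saddle, and we now bound the set of trajectories that converge to one at any rate.

A map is *strictly differentiable* at a point if it differs from a bounded linear map by a function whose Lipschitz constant tends to zero on shrinking neighborhoods of that point.

**Lemma 3.** *Let $\Phi_i$ be given by Proposition 1 on an open set of data. Then $\Phi_i$ is strictly differentiable, with compact derivative, on a dense $G_\delta$ subset. It also has this property at every regular, strictly complementary extremal. There, the derivative $\Lambda_i'$ is defined by (9a), (9b), (10) and*

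$$
v_i(\tau)\in K_i(\tau),\qquad R_iv_i+S_i^{\mathsf T}\xi_i+B_i^{\mathsf T}\mu_i\perp K_i(\tau).\tag{15}
$$

*Proof.* See Appendix C.

At such an extremal, $\Psi$ is strictly differentiable for every protocol. Its derivative $\mathcal L$ is a compact perturbation of the damping and shift operator, whose spectrum lies in $\{0,\epsilon_x,\epsilon_\lambda\}$. Outside the closed disc of radius $\bar\epsilon=\max\{\epsilon_x,\epsilon_\lambda\}$, the spectrum of $\mathcal L$ therefore consists of isolated eigenvalues of finite multiplicity.

Let $\kappa_x$ and $\kappa_\lambda$ be the functions $\kappa$ formed with $\epsilon_x$ and $\epsilon_\lambda$. Insert $z^{1-k}-z^*=s^k(\kappa_x\xi,\kappa_\lambda\mu)$ into the linearization of (6). For complex $s\neq0$ with $\bar\epsilon|s|<1$, this identifies the eigenspace of $1/s$ with the solutions of

$$
(\xi_i,\mu_i)=\Lambda_i'\Big(\big[s^{d_{ij}}(\kappa_x(s)\xi_j,\ \kappa_\lambda(s)\mu_j)\big]_j\Big),\qquad i\in\mathcal V .\tag{16}
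$$

**Theorem 2.** *Let all $\mathbb U_i$ be polytopes.*

*(i) Let the protocol be reciprocal. At a strict saddle of index $\iota$, the operator $\mathcal L$ has at least $\iota$ real eigenvalues in $(1,\infty)$, counted with geometric multiplicity. The buffers whose iterates remain in a sufficiently small neighborhood of the saddle lie on a Lipschitz graph of codimension at least $\iota$.*

*(ii) Consider the parallel algorithm with damping factor $\epsilon$. Let $\mathcal O\subset Z$ be an open set on which the local solvers return solutions $(z_i,u_i)$ that satisfy (4) and are continuous in the data with respect to $\|\cdot\|_\infty$. For all $\epsilon\in(0,1)$ outside a countable set, the initial guesses whose iterates remain in $\mathcal O$ and converge to a strict saddle in $\mathcal O$ form a meager set.*

*Proof.* (i) Let $\varrho_k(s)$ be the $k$-th min–max value of $M^s$ compressed to $\mathcal K$. By Lemma 2, it is continuous in $s$ and positive for small $s$. For $k\le\iota$, it is negative at $s=1$ and therefore vanishes at some $s_k\in(0,1)$. The essential spectrum of the compression is positive. Hence its kernel at $s$ has dimension at least $\#\{k:s_k=s\}$.

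The $s$-response $y$ to a kernel element $v$ satisfies (15) and thus (16). The map $v\mapsto y$ is injective on the kernel, since $y=0$ and (15) imply $v_i^{\mathsf T}R_iv_i=0$. This proves the eigenvalue count.

Split $Z^{\bar d}=X_u\oplus X_s$, where $X_u$ is the spectral subspace for the eigenvalues of modulus greater than one. Then $\iota\le\dim X_u<\infty$. Choose equivalent norms and constants $1<\beta_s<\beta_u$ with

$$
\|\mathcal Ly_s\|\le\beta_s\|y_s\|,\qquad\|\mathcal Ly_u\|\ge\beta_u\|y_u\|,\qquad\|y\|=\max\{\|y_s\|,\|y_u\|\}.
$$

Take a ball around $\mathbf z^*$ on which $\Psi-\mathcal L$ has Lipschitz constant at most $(\beta_u-\beta_s)/2$. Let $\Delta$ be the difference of two orbits that stay in this ball. If $\|\Delta_u\|\ge\|\Delta_s\|$ initially, this inequality persists, and $\|\Delta_u\|$ grows in each step at least by the factor $(\beta_u+\beta_s)/2>1$. This forces $\Delta=0$. The trapped buffers therefore form the graph of a 1-Lipschitz map from a subset of $X_s$ to $X_u$. In particular, they form a nowhere dense set.

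(ii) By local uniqueness, the returned solutions are those of Proposition 1. By Lemma 3 and the separability of $Z$, there is a countable dense subset of $\mathcal O$ on which $\Phi=[\Phi_i]_i$ is strictly differentiable with compact derivative. Exclude those $\epsilon$ for which $-\epsilon/(1-\epsilon)$ is an eigenvalue of one of these derivatives. They form a countable set.

For every other $\epsilon$, the inverse function theorem shows that $\Psi=\epsilon I+(1-\epsilon)\Phi$ is a local homeomorphism around each point of the dense subset. Hence preimages of nowhere dense sets under $\Psi$ are nowhere dense.

Countably many of the open balls from (i) cover all strict saddles in $\mathcal O$. An orbit that converges to a strict saddle eventually lies in the trapped set of one of these balls. Its initial point thus belongs to a countable union of iterated preimages of nowhere dense sets. ∎

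### 4.4 Attracting saddles under non-reciprocal protocols

Let $\mathcal G$ have at least one edge, and let the protocol be non-reciprocal. We choose a closed walk $i_0,\dots,i_\ell=i_0$ as follows. If $\epsilon_x\neq\epsilon_\lambda$, it runs along one edge and back. Otherwise it is a cycle that violates (8). Let $d^+$ and $d^-$ be the two sums in (8) for this walk. Both are positive, and they are equal in the first case.

In (16), a state that travels once around the walk is multiplied by $\varphi$, and an adjoint state that travels in the opposite direction is multiplied by $\psi$, where

$$
\varphi(s)=\kappa_x(s)^\ell s^{d^+},\qquad\psi(s)=\kappa_\lambda(s)^\ell s^{d^-}.
$$

These two functions differ. The next lemma uses the difference to change the sign of a Hermitian form without passing through zero.

**Lemma 4.** *For every $p\in(\bar\epsilon,1)$, there is a Hermitian matrix $(\gamma_{\beta\alpha})_{\alpha,\beta=0}^D$ with $\gamma_{00}=0$ such that the polynomial*

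$$
m(\zeta,\zeta')=1+\sum_{\alpha,\beta=0}^D\gamma_{\beta\alpha}\,\zeta^\alpha\zeta'^\beta
$$

*satisfies $m(1,1)<0$ and $m(\varphi(s),\psi(s))\ne0$ for all complex $s$ with $|s|\le1/p$.*

*Proof.* See Appendix D.

**Theorem 3.** *Let $\mathcal G$ have at least one edge, let the protocol be non-reciprocal, and let $p\in(\bar\epsilon,1)$. There is an OCP (1) on $\mathcal G$ with a strict saddle of index two that is attracting with factor $p$. The OCP has horizon $T=1$, box constraints, linear couplings, local dynamics of degree at most two, and decoupled positive definite quadratic costs.*

*Proof.* *Step 1: The problem.* Take $m$ from Lemma 4. Let $\Gamma$ be the real symmetric matrix with the blocks

$$
\Gamma_{\beta\alpha}=\begin{bmatrix}\operatorname{Re}\gamma_{\beta\alpha}&-\operatorname{Im}\gamma_{\beta\alpha}\\ \operatorname{Im}\gamma_{\beta\alpha}&\operatorname{Re}\gamma_{\beta\alpha}\end{bmatrix}.
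$$

Extend the walk periodically by $i_{k+\ell}=i_k$. For $\nu>0$, introduce states $w_0,\dots,w_{D\ell},r_0,\dots,r_D\in\mathbb R^2$ and $\chi\in\mathbb R$ with

$$
\begin{aligned}
\dot w_0&=u_{i_0},&\dot w_k&=\nu(w_{k-1}-w_k),\\
\dot r_\alpha&=\nu(w_{\alpha\ell}-r_\alpha),\qquad&\dot\chi&=\nu\sum_{\alpha,\beta}r_\beta^{\mathsf T}\Gamma_{\beta\alpha}(w_{\alpha\ell}-r_\alpha).
\end{aligned}\tag{17}
$$

The state $w_k$ belongs to agent $i_k$, and $r$ and $\chi$ belong to agent $i_0$. Every agent other than $i_0$ also receives an uncoupled scalar integrator driven by its own input. All input components are restricted to $[-1,1]$. Initially $\chi=1$, and all other states vanish. With $x$ the full state, the cost is

$$
J=\tfrac12\chi(1)^2+\tfrac12\|u\|_2^2+\tfrac\delta2\big(|x(1)|^2+\|x\|_2^2\big).
$$

The input $u^*=0$ gives an extremal with constant state, $\lambda_\chi(\tau)=1+\delta(2-\tau)$, and all other adjoint states zero. It is strictly complementary because no constraint is active. We first set $\delta=0$. The uncoupled integrators then contribute neither negative curvature nor solutions of (16), and we omit them.

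*Step 2: Regularity and index.* By (17), $\chi=1+\frac12r^{\mathsf T}\Gamma r$ along the solutions of both the central and the local dynamics. Using the names of the states also for their variations, the second variation is

$$
\|v\|_2^2+r(1)^{\mathsf T}\Gamma r(1).
$$

With frozen neighbors, only $r_0$ responds to $v$. Since $\Gamma_{00}=0$, Assumption 1 holds with $c_0=1$.

In the central system, $r_\alpha(1)=\int_0^1\vartheta_\alpha v\,d\tau$, where $\vartheta_\alpha(\tau)$ is the step response of $\alpha\ell+1$ first-order lags of rate $\nu$ at time $1-\tau$. These functions take values in $[0,1]$ and tend to $1$ in $L_2$ as $\nu\to\infty$. Let $\Pi$ be the orthogonal projection onto the constant $\mathbb R^2$-valued functions. The operator of $\Omega$ tends in norm to $I+(m(1,1)-1)\Pi$. For large $\nu$, it is thus invertible and has exactly two negative eigenvalues.

*Step 3: The spectrum of the iteration.* Let $0<|s|\le1/p$, and consider a solution of (16) with input variation $v$. In the equation for $w_k$, the term $w_{k-1}$ is multiplied by $\kappa_xs^{d_{i_ki_{k-1}}}$. Therefore

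$$
r_\alpha(1)=\varphi(s)^\alpha\int_0^1\vartheta_\alpha v\,d\tau .
$$

The variations of $\chi$ and $\lambda_\chi$ vanish. Let $\mu_k$ and $\mu_r$ be the adjoint variations belonging to $w_k$ and $r$, and put $\tilde\mu=\mu_r+\Gamma r$. With $n_k=\kappa_\lambda s^{d_{i_ki_{k+1}}}$, the adjoint equations become

$$
\begin{aligned}
-\dot{\tilde\mu}&=-\nu\tilde\mu,&&\tilde\mu(1)=\Gamma r(1),\\
-\dot\mu_k&=-\nu\mu_k+\nu n_k\mu_{k+1}+\nu\tilde\mu_{k/\ell},\qquad&&\mu_k(1)=0,\quad k\ge1,\\
-\dot\mu_0&=\nu n_0\mu_1+\nu\tilde\mu_0,&&\mu_0(1)=0 .
\end{aligned}
$$

Here $\mu_{D\ell+1}=0$, and the term $\tilde\mu_{k/\ell}$ is present only if $\ell$ divides $k$. Backward integration gives $\mu_0=\sum_\beta\psi(s)^\beta\vartheta_\beta\,(\Gamma r(1))_\beta$. The stationarity condition $v+\mu_0=0$ thus reads

$$
v+\sum_{\alpha,\beta}\varphi(s)^\alpha\psi(s)^\beta\,\vartheta_\beta\,\Gamma_{\beta\alpha}\int_0^1\vartheta_\alpha v\,d\tau=0 .\tag{18}
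$$

As $\nu\to\infty$, the operator in (18) converges in norm, uniformly for $|s|\le1/p$, to

$$
I+(\mathbf m(s)-I)\Pi,\qquad\mathbf m(s)=I+\sum_{\alpha,\beta}\varphi(s)^\alpha\psi(s)^\beta\Gamma_{\beta\alpha}.
$$

The $2\times2$ matrix $\mathbf m(s)$ has the eigenvalues $m(\varphi(s),\psi(s))$ and $\overline{m(\varphi(\bar s),\psi(\bar s))}$. Both are nonzero by Lemma 4. The limit operators therefore have uniformly bounded inverses on the disc.

For large $\nu$, equation (18) consequently forces $v=0$, and then all state and adjoint variations vanish. So $\mathcal L$ has no eigenvalue of modulus at least $p$. Since $p>\bar\epsilon$, its spectral radius is less than $p$.

*Step 4: Positive definite costs.* Fix such a $\nu$. All matrices of Section 2.2 depend continuously on $\delta$ in the supremum norm. Coercivity, the index, and the strict bound on the spectral radius thus persist for small $\delta>0$. In a suitable equivalent norm, $\|\mathcal L\|<p$, and differentiability of $\Psi$ gives (7). ∎

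Theorems 1 and 3 together give the announced characterization.

**Corollary 1.** *Let $\mathcal G$ have at least one edge. A protocol is reciprocal if and only if, for every OCP (1) on $\mathcal G$, every regular attracting extremal is a local minimizer.*

For equal damping factors, a Gauss–Seidel order is reciprocal exactly if every cycle has as many edges that follow the order as edges that oppose it. This holds for every order on a tree and for the two-color order on a bipartite graph. It fails for every order if $\mathcal G$ has an odd cycle. Unequal damping of states and adjoint states destroys the guarantee already for two agents working in parallel.

Any delay pattern can be made to satisfy (8) by replacing both $d_{ij}$ and $d_{ji}$ with their maximum. This requires only that the faster direction of each link uses older data.

**Remark 1.** The index in Theorem 3 is the smallest possible. More precisely, an attracting strict saddle has even index under every protocol.

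To see this, let $s\in[0,1]$ and $v\in\mathcal K$, and solve (9a), (9b) and (10) for all agents with the arguments appearing in (16). Let $\mathcal T(s)v$ be the projection of $[R_iv_i+S_i^{\mathsf T}\xi_i+B_i^{\mathsf T}\mu_i]_i$ onto $\mathcal K$. For $s>0$, this operator is injective because $1/s$ is not an eigenvalue of $\mathcal L$. At $s=0$, only the acyclic links of zero delay remain. By (4) and induction along these links, $\mathcal T(0)$ is injective, and it stays so while their weights are scaled down to zero.

All these operators are compact perturbations of the compression of $\operatorname{diag}(R_i)$. After normalization by this compression, their Leray–Schauder index is constant along the path. It equals $+1$ for the decoupled operator and $(-1)^\iota$ for $\mathcal T(1)$.

## 5 Analytical example

The construction can be made explicit on a triangle, which is also the communication graph of the benchmark system in [2]. Consider undamped Gauss–Seidel sweeps in the order $1,2,3$ and the walk $1\to2\to3\to1$. Then $\varphi(s)=s$ and $\psi(s)=s^2$.

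Let $t=\sqrt3-1\approx0.732$ and $b=t\,e^{2\pi\mathrm i/3}$, and choose

$$
m(\zeta,\zeta')=1+4b\,\zeta+4\bar b\,\zeta'+4t^3\zeta\zeta'+\bar b^4\zeta^2+b^4\zeta'^2 .
$$

The coefficient matrix is Hermitian. The identity $t^3-6t+4=0$ gives $4\bar b+\bar b^4=6b^2$, and $b^3=t^3$. Hence

$$
m(s,s^2)=(1+bs)^4,\qquad m(1,1)=-\tfrac94t^4\approx-0.646 .
$$

The conclusion of Lemma 4 thus holds for every $p\in(t,1)$. For each such $p$, large $\nu$ and small $\delta$, the proof of Theorem 3 shows that the sweeps contract towards a saddle of (17) with factor $p$.

For the undamped parallel algorithm on the same problem, $\varphi=\psi=s^3$ and

$$
m(s^3,s^3)=1-4t\,s^3+(4t^3-t^4)s^6 .
$$

This function changes sign at $s^3\approx0.418$. The operator $M^s$ coincides with the operator in (18) for $\delta=0$, so its lowest min–max value changes sign near this point for large $\nu$ and small $\delta$. Consequently, $\mathcal L$ has a real eigenvalue close to $0.418^{-1/3}\approx1.34$.

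The parallel algorithm is thus repelled from the saddle by a factor of about $1.34$ per iteration. If the agents use fresh data as soon as it is available, the same saddle attracts with a factor of about $0.73$.

## 6 Conclusion

This paper determined when contraction of the sensitivity-based iteration certifies local optimality, given coercive local problems. Among protocols with constant delays and network-wide damping factors, the certificate holds for all problems on a given graph with at least one edge exactly if the protocol is reciprocal. It therefore holds for the parallel algorithm on every horizon and for every coupling strength. Sequential updates on odd cycles, unbalanced latencies, and separately tuned damping of the adjoint states can each turn a saddle into an attractor.

Two questions remain open. The first is the corresponding characterization for time-varying or random delays. The second is whether the global statement in Theorem 2 can be extended to the undamped algorithm, for which only the local statement was proved.

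## Appendix A: Proof of Lemma 1

Let $\mathcal D_i=\{v_i\in L_2:u_i^*+v_i\in\mathbb U_i\}$. Since this set is defined pointwise, its normal cone in $L_2$ is also given pointwise. Eliminating $\xi_i$ and $\mu_i$ turns (9) into

$$
-(\sigma_i+M_iv_i+\rho_i)\in N_{\mathcal D_i}(v_i).
$$

Here $M_i$ is the self-adjoint operator of the form in (4), and $\rho_i\in L_2$ is a bounded linear function of the data. As $M_i\succeq c_0I$, this variational inequality has a unique solution, and $c_0\|\Delta v_i\|_2\le\|\Delta\rho_i\|_2$. Gronwall's inequality gives (11). For zero data, $v_i=0$ is the solution by (2).

By Proposition 1, the local solution for the data $z^*+\hat y$ deviates from $(z_i^*,u_i^*)$ by $O(\|\hat y\|_\infty)$ in $L_\infty$. Expand the smooth terms of its optimality system to first order. The neighbor states enter the dynamics through $C_{ij}\hat\xi_j$. In the adjoint equation, the variations of $\partial_{x_i}H_i$ and of the sensitivities with respect to the data add up to $b_i$ in (10). The function $\partial_{u_i}H_i$ does not depend on the data. The deviation thus solves (9) with the data (10), up to residuals of size $o(\|\hat y\|_\infty)$, and (11) completes the proof. ∎

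## Appendix B: Proof of Lemma 2

Let $(\xi,\mu)$ and $(\xi',\mu')$ be the $s$-responses to $v$ and $v'$. In the time derivative of $\sum_i\omega_i\mu_i^{\mathsf T}\xi_i'$, the terms with $A_i$ cancel. The terms with $C_{ij}$ add up to

$$
\sum_{i,j}(\omega_i\theta_{ij}-\omega_j\theta_{ji})\,\mu_i^{\mathsf T}C_{ij}\xi_j',
$$

which vanishes by (12). Integration over $[0,T]$ gives

$$
\begin{aligned}
\langle v',M^sv\rangle=\sum_i\omega_i\Big(&\xi_i'(T)^{\mathsf T}P_i\xi_i(T)+\langle\xi_i',Q_i\xi_i\rangle+\langle\xi_i',S_iv_i\rangle+\langle\xi_i,S_iv_i'\rangle\\
&+\langle v_i',R_iv_i\rangle+\sum_j\theta_{ij}\langle\xi_i',W_{ij}\xi_j\rangle\Big).
\end{aligned}
$$

This form is symmetric by (12) and $W_{ij}^{\mathsf T}=W_{ji}$. At $s=1$, all weights equal one, and it is the form of $\Omega$. The map $v\mapsto(\xi,\mu)$ is bounded from $L_2$ to $H^1$ and continuous in $s$ in the operator norm. This gives the compactness and continuity statements.

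Finally, rescale $(v_i,\xi_i)$ by $\sqrt{\omega_i}$. The weights $\omega_i$ disappear, and by (12) each $\theta_{ij}$ in the dynamics and in the form is replaced by

$$
\sqrt{\theta_{ij}\theta_{ji}}=\kappa(s)\,s^{(d_{ij}+d_{ji})/2}.
$$

These coefficients tend to zero as $s\to0$. The rescaled form therefore converges in norm to the sum of the forms in (4), which is coercive. ∎

## Appendix C: Proof of Lemma 3

Describe $\mathbb U_i$ by finitely many linear inequalities. Let $\mathcal A_k(\hat z)\subset[0,T]$ be the set of times at which the $k$-th inequality is active for the local input, and put $\Theta(\hat z)=\sum_k\operatorname{meas}\mathcal A_k(\hat z)$.

If $\hat z^n\to\hat z$, the inputs converge in $L_\infty$. An inequality that is inactive at a given time is then eventually inactive at that time, so

$$
\operatorname{meas}\big(\mathcal A_k(\hat z^n)\setminus\mathcal A_k(\hat z)\big)\to0 .
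$$

Thus $\Theta$ is upper semicontinuous. By Baire's theorem, it is continuous on a dense $G_\delta$ set. At a point of continuity, the symmetric differences of the sets $\mathcal A_k$ also tend to zero in measure.

A regular, strictly complementary extremal is a point of continuity. Indeed, let $\hat z^n\to z^*$. For almost all $\tau$ and large $n$, the cone $N_{\mathbb U_i}(u_i^n(\tau))$ is a face of $N_{\mathbb U_i}(u_i^*(\tau))$. It contains the vector $-\partial_{u_i}H_i$ of the $n$-th solution, and these vectors tend to $-\sigma_i(\tau)$. The finitely many proper faces are closed and do not contain $-\sigma_i(\tau)$. Hence the two cones eventually agree, and so do the active inequalities. Dominated convergence gives continuity of $\Theta$.

Now let $\hat z$ be any point of continuity. Form $K_i(\tau)$ and the linearized optimality system along the local solution for $\hat z$. Let $\hat z',\hat z''\to\hat z$ and $\eta=\|\hat z'-\hat z''\|_\infty$. By Proposition 1, the differences $\Delta z_i$ and $\Delta u_i$ of the two solutions are $O(\eta)$ in $L_\infty$. They satisfy the linearized differential equations and boundary conditions up to $o(\eta)$.

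Outside a set of times of measure $o(1)$, both inputs have the same active inequalities as the input for $\hat z$. At these times, $\Delta u_i\in K_i(\tau)$, and both vectors $\partial_{u_i}H_i$ are orthogonal to $K_i(\tau)$. Let $v_i$ be the pointwise projection of $\Delta u_i$ onto $K_i(\tau)$. Then $\|v_i-\Delta u_i\|_2=o(\eta)$, and $(\Delta z_i,v_i)$ satisfies the linearized system with (15) up to residuals of size $o(\eta)$ in $L_2$.

The argument of Appendix A, with a subspace in place of $\mathcal D_i$, shows that this linear system is uniquely solvable and satisfies (11). Hence $\Delta z_i$ differs by $o(\eta)$ from a fixed bounded linear function of $\hat z'-\hat z''$. This is strict differentiability. The derivative maps boundedly into $H^1$ and is therefore compact as a map into the continuous functions. ∎

## Appendix D: Proof of Lemma 4

For a polynomial $F$ in two variables, write $F^\sharp(\zeta,\zeta')=F(\zeta',\zeta)$. A polynomial has a Hermitian coefficient matrix exactly if its real part is symmetric and its imaginary part is antisymmetric under $\sharp$. The claim is invariant under exchanging $\varphi$ and $\psi$. We may thus assume either $\epsilon_x>\epsilon_\lambda$ and $d^+=d^-$, or $\epsilon_x=\epsilon_\lambda$ and $d^+<d^-$.

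Let $\mathcal C\subset\mathbb C^2$ consist of the points $(\varphi(s),\psi(s))$, where $s$ ranges over the Riemann sphere without the poles. This is an irreducible algebraic curve. It is invariant under conjugation, so it is the zero set of a real polynomial $F$ that is irreducible over $\mathbb C$. We first show that $\mathcal C$ differs from its mirror image $\{F^\sharp=0\}$.

* Let $\epsilon_x>\epsilon_\lambda$. Points of $\mathcal C$ near the origin come from parameters near a common zero of $\varphi$ and $\psi$, that is, near $0$ or possibly $\infty$. At both of these parameters, the ratio $\varphi/\psi=(\kappa_x/\kappa_\lambda)^2$ has modulus less than one. Hence all nonzero points of $\mathcal C$ near the origin satisfy $|\zeta|<|\zeta'|$.
* Let $\epsilon_x=\epsilon_\lambda$. Points of $\mathcal C$ of large norm come from parameters near a pole, and all poles satisfy $|s|>1$. Since $\psi/\varphi=s^{d^--d^+}$, all these points satisfy $|\zeta|<|\zeta'|$.

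In both cases $\mathcal C$ is not symmetric. So $F$ and $F^\sharp$ have only finitely many common zeros. These include $(0,0)$ and $(1,1)$, and they form a set that is invariant under conjugation and under exchanging the coordinates.

By interpolation and averaging, there is a real symmetric polynomial $k_0$ that equals one at $(1,1)$ and vanishes at the other common zeros. By Hilbert's Nullstellensatz, $(k_0(1-k_0))^N$ lies in the ideal generated by $F$ and $F^\sharp$ for some $N\ge1$. Put

$$
k=1-(1-k_0^N)^N .
$$

Then $k_0^N$ divides $k$, and $(1-k_0)^N$ divides $1-k$. Hence $k(1-k)$ lies in the ideal. Taking real parts and averaging with the mirror image gives a real polynomial $G$ with

$$
k(1-k)=GF+G^\sharp F^\sharp .
$$

The polynomial $Y=G^\sharp F^\sharp-GF$ is real and antisymmetric, and it equals $k(1-k)$ on $\mathcal C$.

The function $k(\varphi(s),\psi(s))$ is bounded for $|s|\le1/p$, because $p>\bar\epsilon$. Choose $n$ so large that $c=e^{\mathrm i\pi/n}-1$ satisfies $|c\,k(\varphi(s),\psi(s))|<1$ on this disc. The polynomial $(1+cX)^n$ equals $1$ at $X=0$ and $-1$ at $X=1$. There are thus real polynomials $q_1,q_2$ with

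$$
(1+cX)^n=1-2X+X(1-X)\big(q_1(X)+\mathrm i\,q_2(X)\big).
$$

Define

$$
m=1-2k+k(1-k)\,q_1(k)+\mathrm i\,Y\,q_2(k).
$$

Its real part is symmetric and its imaginary part is antisymmetric. Moreover, $m(0,0)=1$ and $m(1,1)=-1$. On $\mathcal C$ we have $m=(1+ck)^n$, which does not vanish for $|s|\le1/p$. ∎
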